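# Convex Optimization Robust to a Lying Gradient Oracle: Achieving Nearly Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, strongly convex function when any $B$ of the gradients received during the whole run may be replaced by arbitrary vectors. Voting on every gradient multiplies the number of queries by $B$. We show that the cost of the attack is nearly additive instead. For condition number $\kappa$ and accuracy $\varepsilon$, the deterministic query complexity is $\sqrt\kappa\log(1/\varepsilon)+B$ up to a factor $e^{O(\sqrt{\log\kappa})}$. This factor is a constant whenever the two terms differ by a fixed power of $\kappa$. We also show that zero optimality gap is achievable exactly when the fraction of false gradients is below one half, however they are timed. Without smoothness, no positive fraction can be tolerated in high dimension.

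## I. Introduction

In first-order optimization, a center repeatedly sends out a model parameter and receives a gradient. Some replies may be false, because of hardware faults, a hijacked link, or a round in which every contacted user is malicious. Such events come in bursts, so it is natural to bound only their total number $B$. For search on a line, this is the Rényi–Ulam game with lies, which was analyzed in [1]. We consider the corresponding problem for smooth convex optimization in arbitrary dimension.

Several lines of work deal with false gradients. In [2], [3], local updates and robust aggregation give exact linear convergence, and [4], [5] obtain accelerated rates. All four require an honest majority in every round. The methods in [6], [7] survive rounds with a corrupted majority, provided that these rounds occur at random. The linear solvers in [8] recover from faults if selected steps run reliably. Arbitrary timing is allowed in [9], whose regret bound yields an optimality gap of order $N^{-1/2}+B/N$ after $N$ queries.

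None of these results gives a vanishing gap when $B=\beta N$ and the attacker chooses the timing. One can confirm each gradient $B+1$ times and run Nesterov's method [10], but this costs order $B\sqrt\kappa\log(1/\varepsilon)$ queries. Acceleration also looks fragile, since it accumulates the errors of an inexact oracle [11]. To our knowledge, the query complexity of this problem has remained open, as has the largest tolerable fraction $\beta$.

Our starting point is the idea of Zuo et al. [2]: a robust operation may inflate the error by a constant factor, as long as enough contracting steps precede it. Our robust operation compresses a run of steps into a claim about a single gradient, which a geometric median can check. We then nest this construction inside itself. The contributions are the following.

- First, a backtracking rule reaches accuracy $\varepsilon$ with $2B+O(\kappa\log(\kappa/\varepsilon))$ queries. It converges linearly for every $\beta<1/2$.
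- Second, the nested method with $J$ levels needs $O(800^J\sqrt\kappa\log(1/\varepsilon)+\kappa^{1/(2J)}B)$ queries. Hence a nearly accelerated rate survives a fraction of false gradients that does not depend on $\kappa$.
- Finally, $2B+\Omega(\sqrt\kappa\log(1/\varepsilon))$ queries are necessary, and nonsmooth losses have an error floor of order $B/N$.

Several ingredients are borrowed. The backtracking rule combines the cancellation in the Boyer–Moore vote [12], backtracking in noisy search [13], and a contraction test of the kind used in [14]. The inner steps are accelerated proximal steps [15], combined with recursive regularization [16], [17]. A recursive interleaving of quadratic speedup and voting appears in quantum search [18].

## II. System Model

A center wishes to find the minimizer $w^*$ of a loss $F:\mathbb R^p\to\mathbb R$. It knows $L$, $\mu$, a point $w^0$, and a bound $D\ge\|w^0-w^*\|$.

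**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** The loss $F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

**Assumption 3 (Attack Budget).** The center makes $N$ queries, one after another. A query at $w$ returns $\nabla F(w)$, except for at most $B$ *false* replies, which are arbitrary vectors. The attacker knows $F$ and the method, and chooses the times and values of the false replies.

**Problem 1.** Determine the least number $N^*(\kappa,\varepsilon,B)$ of queries with which, in every dimension, a deterministic method can guarantee an output $\hat w$ with $\|\hat w-w^*\|\le\varepsilon D$.

Throughout, $0<\varepsilon\le1/10$. We use the standard fact that, under Assumptions 1 and 2, the map $w\mapsto w-\frac{2}{L+\mu}\nabla F(w)$ is a contraction with factor $\frac{\kappa-1}{\kappa+1}$.

## III. Proposed Method and Convergence Analysis

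### A. Proposed Method

The center keeps a stack $w^0,\dots,w^h$, initially with $h=0$. Given parameters $r>0$ and $\gamma\in(0,1)$, it repeats two steps.

- **Step 1 (Update).** Compute a *proposal* $z$ from $w^h$.
- **Step 2 (Check and Backtracking).** If $\|z-w^h\|\le\gamma^hr$, push $z$ onto the stack. Otherwise discard $z$ and, if $h\ge1$, also remove $w^h$.

After $N$ queries, the center outputs the top of the stack. Step 1 has two versions, and neither takes $B$ as an input.

**Plain version.** The proposal is $z=w^h-\frac{2}{L+\mu}g$, where $g$ is the reply at $w^h$. We set $\gamma=\frac{\kappa-1}{\kappa+1}$ and $r=(1+\gamma)D$.

**Nested version.** Fix an integer $J\ge1$. For $0\le j\le J$, put
$$a=\Big\lceil\frac{\log_4\kappa}{J}\Big\rceil,\qquad \sigma_j=4^{-aj}L,\qquad b=200\cdot2^a,\qquad T_j=6(2b)^j .$$
Then $\sigma_J\le\mu$. For $s\in[\sigma_J,L]$, let $\mathcal F_s$ consist of the functions $F+Q$, where $Q$ is a quadratic known to the center with Hessian $(s-\sigma_J)I$. Each such function is $s$-strongly convex and $2L$-smooth, and its gradient costs one query. Note that $F\in\mathcal F_{\sigma_J}$.

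For $\Phi\in\mathcal F_{\sigma_j}$ and a point $w$, call $(z,d)$ a *certificate* if $d=\nabla\Phi(z)$ and
$$\|d\|\le\frac{\sigma_j}{4}\|z-w\|. \tag{1}$$
The routine $\mathrm{Cert}_j(\Phi,w)$ searches for a certificate. It repeats the following *attempt* until one is accepted.

- **Multi-step update.** Compute a candidate $z$ as described below.
- **Vote.** Query $z$ exactly $T_j/2$ times. Let $d$ be a geometric median of the resulting values of $\nabla\Phi(z)$. If (1) holds, accept and return $(z,d)$. Otherwise reject.

For $j=0$, the candidate is the result of three gradient steps on $\Phi$ from $w$, with step size $2/(3L)$.

For $j\ge1$, set $\Phi_0=\Phi$ and $u_0=w$, and run stages $i=0,\dots,a-1$. Stage $i$ uses
$$s_i=4^i\sigma_j,\qquad \lambda=\sigma_{j-1}-s_i,\qquad K_i=100\cdot2^{a-i}.$$
Starting from $z_0=v_0=u_i$, it computes, for $k=1,\dots,K_i$,
$$
\begin{aligned}
y_k&=\frac{(k-1)z_{k-1}+2v_{k-1}}{k+1},\\
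(z_k,d_k)&=\mathrm{Cert}_{j-1}\Big(\Phi_i+\frac\lambda2\|\cdot-y_k\|^2,\;y_k\Big),\\
g_k&=d_k-\lambda(z_k-y_k),\qquad v_k=v_{k-1}-\frac{k}{2\lambda}g_k .
\end{aligned}\tag{2}
$$
The stage ends by setting
$$u_{i+1}=z_{K_i},\qquad \Phi_{i+1}=\Phi_i+\frac{3s_i}{2}\|\cdot-u_{i+1}\|^2 .$$
After the last stage, the candidate is the point returned by $\mathrm{Cert}_{j-1}(\Phi_a,u_a)$.

Since $\Phi_i\in\mathcal F_{4^i\sigma_j}$, every call above receives a function in $\mathcal F_{\sigma_{j-1}}$. One attempt makes $\sum_iK_i+1\le b$ such calls.

The proposal in Step 1 is the point returned by $\mathrm{Cert}_J(F,w^h)$. We set $\gamma=1/3$ and $r=4D/3$.

### B. Convergence Analysis

We begin with the plain version.

**Theorem 1.** If $N>2B$, the plain version satisfies
$$\|\hat w-w^*\|\le2\kappa D\Big(\frac{\kappa-1}{\kappa+1}\Big)^{N-2B}.$$

*Proof.* We analyze the stack in a form that serves both versions.

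**Lemma 1.** Suppose that a relation "$z$ is correct for $w$" has the following properties.

1. If $z$ is correct for $w^0$, then $\|z-w^0\|\le r$.
2. If $z$ is correct for $w$ and $z'$ is correct for $z$, then $\|z'-z\|\le\gamma\|z-w\|$.
3. If $z$ is correct for $w$, then $\|z-w^*\|\le\frac{\gamma}{1-\gamma}\|z-w\|$.

After $n$ proposals, of which $n_f<n/2$ are incorrect,
$$\|w^h-w^*\|\le\frac{2r}{1-\gamma}\,\gamma^{\,n-2n_f}. \tag{3}$$
In particular, the three properties hold with $\gamma=1/3$ and $r=4D/3$ if "correct" means
$$\|z-w^*\|\le\tfrac14\|z-w\|. \tag{4}$$
In that case the right side of (3) equals $4D\cdot3^{-(n-2n_f)}$.

*Proof.* We claim that every failed check discards an incorrect proposal. For $h=0$, this follows from property 1. For $h\ge1$, if $w^h$ and $z$ were both correct, property 2 would give
$$\|z-w^h\|\le\gamma\|w^h-w^{h-1}\|\le\gamma^hr,$$
and the check would pass.

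Let $P$ be the number of failed checks, so that $P\le n_f$. At least $n-2P$ proposals remain on the stack, and at most $n_f-P$ of them are incorrect. Hence at least $n-P-n_f\ge n-2n_f$ of them are correct. The highest correct entry $w^k$ therefore has $k\ge n-2n_f\ge1$.

Property 3 and the check passed by $w^k$ give $\|w^k-w^*\|\le\gamma^kr/(1-\gamma)$. The entries above $w^k$ also passed their checks, so
$$\|w^h-w^k\|\le\sum_{l\ge k}\gamma^lr=\frac{\gamma^kr}{1-\gamma}.$$
Adding the two bounds proves (3).

Finally, (4) and the triangle inequality give $\|z-w\|\le\frac43\|w-w^*\|$, which yields property 1. They also give $\|z'-z\|\le\frac43\|z-w^*\|\le\frac13\|z-w\|$, which is property 2. Property 3 holds because $1/4\le1/2$. ∎

For the plain version, call a proposal correct if it is the true gradient step. This step is a $\gamma$-contraction with fixed point $w^*$, so properties 1–3 hold with $r=(1+\gamma)D$. We have $n=N$, $n_f\le B$, and $(1+\gamma)/(1-\gamma)=\kappa$. Theorem 1 now follows from (3). ∎

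**Remark 1.**

**1)** Since $\gamma\le e^{-2/\kappa}$, it suffices to make $2B+\lceil\frac\kappa2\ln\frac{2\kappa}{\varepsilon}\rceil$ queries. For $B\le\beta N$ with $\beta<1/2$, convergence is linear.

**2)** Lemma 1 also covers the stochastic setting of [2]. There, $K$ local steps from $w$ give $\mathbb E\|z-w^*\|^2\le\gamma_0^K\|w-w^*\|^2$ with $\gamma_0<1$. Let $\tau=(1-2\beta)/8$, and choose $K$ with $25\gamma_0^K\le\tau$. By Markov's inequality, a run satisfies $\|z-w^*\|\le\|w-w^*\|/5$, and hence (4), with probability at least $1-\tau$ given the past.

By the Azuma–Hoeffding inequality, at most $2\tau n$ of $n$ runs fail, with probability at least $1-e^{-2\tau^2n}$. On this event the error is at most $4D\cdot3^{-(1-2\beta)n/2}$, whichever $\beta n$ proposals the attacker replaces.

**3)** Using $O(\sqrt\kappa)$ Nesterov steps per proposal gives $O(\sqrt\kappa(B+\log\frac1\varepsilon))$ queries. Here one false gradient can waste a whole accelerated run. The nested version reduces this waste.

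We now turn to the general result.

**Theorem 2.** For every $J\ge1$, the nested version satisfies $\|\hat w-w^*\|\le\varepsilon D$ whenever
$$N\ge6\cdot800^J\sqrt\kappa\,\log_3\frac{12}{\varepsilon}+3200\,\kappa^{1/(2J)}B. \tag{5}$$

*Proof.* We use two lemmas. The first shows that an undisturbed attempt succeeds, and the second bounds the cost of the disturbed ones.

**Lemma 2.** Consider an attempt of $\mathrm{Cert}_j(\Phi,w)$. If $j=0$, suppose that its three step gradients are true. If $j\ge1$, suppose that all its calls return certificates. Then its candidate satisfies $\|\nabla\Phi(z)\|\le\frac{\sigma_j}{4}\|z-w\|$.

*Proof.* Let $R$ be the distance from $w$ to the minimizer of $\Phi$.

For $j=0$, each step contracts by $1/3$. Thus $\|\nabla\Phi(z)\|\le2LR/27$ and $\|z-w\|\ge26R/27$. Since $\sigma_0=L$, the claim follows.

Now let $j\ge1$. Let $x_i$ minimize $\Phi_i$, and write $R_i=\|u_i-x_i\|$ and $\rho=1/50$.

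*Each stage contracts by $\rho$.* In (2), we have $g_k=\nabla\Phi_i(z_k)$ and $\lambda\ge3\sigma_{j-1}/4$. Hence (1) gives $\|g_k+\lambda(z_k-y_k)\|\le\lambda\|z_k-y_k\|$. Squaring yields
$$\langle g_k,z_k-y_k\rangle\le-\frac{\|g_k\|^2}{2\lambda}. \tag{6}$$
Set $\alpha_k=k/(2\lambda)$ and $A_k=k(k+1)/(4\lambda)$. Then
$$A_k=A_{k-1}+\alpha_k,\qquad \alpha_k^2\le A_k/\lambda,\qquad A_ky_k=A_{k-1}z_{k-1}+\alpha_kv_{k-1}.$$
Let $\Delta_k=\Phi_i(z_k)-\Phi_i(x_i)$. By convexity,
$$
\begin{aligned}
A_k\Delta_k-A_{k-1}\Delta_{k-1}&\le A_{k-1}\langle g_k,z_k-z_{k-1}\rangle+\alpha_k\langle g_k,z_k-x_i\rangle\\
&=A_k\langle g_k,z_k-y_k\rangle+\alpha_k\langle g_k,v_{k-1}-x_i\rangle .
\end{aligned}
$$
The update of $v_k$ gives
$$\tfrac12\|v_k-x_i\|^2-\tfrac12\|v_{k-1}-x_i\|^2=-\alpha_k\langle g_k,v_{k-1}-x_i\rangle+\tfrac12\alpha_k^2\|g_k\|^2 .$$
Adding these relations and using (6) shows that $A_k\Delta_k+\frac12\|v_k-x_i\|^2$ is nonincreasing. Its initial value is $R_i^2/2$. By strong convexity and $K_i^2=10^4\sigma_{j-1}/s_i$,
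$$\|u_{i+1}-x_i\|^2\le\frac{2\Delta_{K_i}}{s_i}\le\frac{4\lambda R_i^2}{s_iK_i^2}\le\rho^2R_i^2. \tag{7}$$

*The distances decay geometrically.* We have $\Phi_{i+1}(x_{i+1})\le\Phi_{i+1}(x_i)$ and $\Phi_i(x_{i+1})\ge\Phi_i(x_i)$. Subtracting gives $R_{i+1}\le\|u_{i+1}-x_i\|$. By (7),
$$R_i\le\rho^iR,\qquad \|u_{i+1}-u_i\|\le(1+\rho)\rho^iR .$$
The last call returns a certificate, so strong convexity gives $\|z-x_a\|\le\frac14\|z-u_a\|$. Thus $\|z-u_a\|\le\frac43R_a$. Since $1+3\rho\le2$, downward induction on $i$ yields
$$\|z-u_i\|\le2\rho^iR\qquad(0\le i\le a). \tag{8}$$

*Passing to a single gradient loses only a constant factor.* By construction,
$$\nabla\Phi(z)=\nabla\Phi_a(z)-\sum_{i=0}^{a-1}3s_i(z-u_{i+1}).$$
Using the last certificate, (8), and $a\ge1$, we obtain
$$\|\nabla\Phi(z)\|\le\sigma_jR\Big(\frac{(4\rho)^a}{2}+\frac{6\rho}{1-4\rho}\Big)\le9\rho\,\sigma_jR. \tag{9}$$
On the other hand,
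$$\|z-w\|\ge\|u_1-u_0\|-\|z-u_1\|\ge(1-3\rho)R .$$
The claim follows because $9\rho\le(1-3\rho)/4$. ∎

Call a vote *spoiled* if at least half of its replies are false. A spoiled vote at level $j$ contains at least $T_j/4$ false replies.

An unspoiled vote returns the true gradient. Indeed, moving a distance $\delta>0$ away from the true gradient adds $\delta$ for each true reply to the sum of distances, and saves at most $\delta$ for each false one. Consequently, a call whose accepting vote is unspoiled returns a certificate, however its candidate was produced.

**Lemma 3.** Suppose that $n$ calls of $\mathrm{Cert}_J$ are complete after $N$ queries, and that $n_s$ of their accepting votes are spoiled. Then
$$N\le(n+1)T_J+8b\Big(B-\frac{n_sT_J}{4}\Big).$$

*Proof.* Call an attempt a *root* if it is the first attempt of a level-$J$ call, or if it follows a rejected attempt of the same call. Every other attempt is the first attempt of a call issued by a parent attempt. Assign it to the root of that parent.

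The attempts assigned to a level-$j$ root, including the root itself, make at most $T_j$ queries. This follows by induction from $T_0=3+3$ and $T_j=bT_{j-1}+T_j/2$. At most $n+1$ level-$J$ calls have started. Hence, if $m_j$ attempts have been rejected at level $j$,
$$N\le(n+1)T_J+\sum_{j=0}^Jm_jT_j. \tag{10}$$

By Lemma 2, each rejected attempt at level $j$ has at least one of the following causes.

- Its own vote is spoiled.
- We have $j\ge1$, and the accepting vote of one of its calls is spoiled.
- We have $j=0$, and one of its three step gradients is false.

These causes involve at least $T_j/4$, $T_{j-1}/4$, and $1$ false replies, respectively. In each case this is at least $T_j/(8b)$. Charge the attempt to the false replies of one cause.

No reply is charged twice. A rejecting vote or a step gradient can be charged only by its own attempt. An accepting vote can be charged only by the attempt that issued the call. In particular, accepting votes at level $J$ are never charged, and they contain at least $n_sT_J/4$ false replies. Therefore
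$$\sum_jm_jT_j\le8b\,(B-n_sT_J/4).$$
Substituting into (10) proves the lemma. ∎

By strong convexity, a certificate for $F$ satisfies (4). So the number $n_f$ of incorrect proposals is at most $n_s$, and Lemma 3 gives
$$n-2n_f\ge n-2b\,n_s\ge\frac{N-8bB}{T_J}-1 .$$
Since $2^a\le2\kappa^{1/(2J)}$, we have $8b\le3200\kappa^{1/(2J)}$ and $T_J\le6\cdot800^J\sqrt\kappa$. Thus (5) implies $n-2n_f\ge\log_3(4/\varepsilon)>0$. Lemma 1 now bounds the error by $\varepsilon D$, which proves Theorem 2. ∎

**Remark 2.**

**1)** The factor $9$ in (9) plays the role of the geometric median's expansion factor in [2], and the $K_i$ steps pay for it. Each level gains a factor $4^a$ in condition number while multiplying the cost by only $400\cdot2^a$.

**2)** Fix $\eta>0$ and take $J=\lceil\eta\ln\kappa/\ln800\rceil$. Then $800^J\le800\kappa^\eta$ and $\kappa^{1/(2J)}\le800^{1/(2\eta)}$. Hence
$$O_\eta\big(\kappa^{1/2+\eta}\log(1/\varepsilon)+B\big) \tag{11}$$
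queries suffice. The tolerated fraction of false gradients depends only on $\eta$.

**3)** Suppose that $F$ is only convex and $L$-smooth, with a minimizer within distance $D$ of $w^0$. Given a target gap $\xi\le LD^2$, put $\mu=\xi/D^2$. Apply (11) to $F+\frac\mu2\|\cdot-w^0\|^2$, whose minimizer is also within distance $D$ of $w^0$. With $\varepsilon^2\le\mu/(L+\mu)$,
$$F(\hat w)-\min F\le\frac{\mu D^2}{2}+\frac{(L+\mu)\varepsilon^2D^2}{2}\le\xi .$$
Absorbing the logarithm into $\eta$, we find that $O_\eta((LD^2/\xi)^{1/2+\eta}+B)$ queries suffice.

### C. Lower Bounds

**Theorem 3.** The following hold for every deterministic method with $N$ queries, even if replies also contain function values.

**(a)** Under Assumptions 1–3, for $p\ge2N+3$, the worst-case error is at least
$$\frac D2\,(1-\kappa^{-1/2})^{n+1},\qquad n=\max\{N-2B,0\}.$$

**(b)** Let $1\le B\le N$ and $p=\lceil N/B\rceil+1$. There is a $1$-strongly convex loss with $\|w^*\|\le1$, accessed through subgradients, on which $B$ false replies force an error of at least $B/(3N)$.

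*Proof.* (a) We use the following result of [19]. In dimension at least $2k+1$, a deterministic method making $k$ truthful first-order queries, starting at $w^0$, has worst-case error at least $D(1-\kappa^{-1/2})^k$.

Consider all pairs of admissible losses that give identical truthful replies to the method's first $n$ queries. Let $\Lambda$ be the supremum of the distance between their minimizers. Another method can query $w^0$, make those $n$ queries, and output the minimizer of any consistent admissible loss. Its error is at most $\Lambda$, so $\Lambda\ge D(1-\kappa^{-1/2})^{n+1}$.

For any such pair, answer the first $n$ queries truthfully. Answer up to $B$ further queries according to the first loss, and the rest according to the second. This transcript has at most $B$ false replies for either loss. On one of the two, the error is at least half the distance between the minimizers. Taking the supremum proves (a).

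(b) For $l=1,\dots,p$, let
$$F_l(w)=\max_{i\ne l}w_i+\tfrac12\|w\|^2 .$$
Its minimizer is $-\frac1{p-1}\sum_{i\ne l}e_i$. Any two of these minimizers are $\sqrt2/(p-1)$ apart.

At a query $w$, choose the first index $i$ that maximizes $w_i$. Reply with the value $w_i+\frac12\|w\|^2$ and the vector $e_i+w$. This reply is truthful for every $F_l$ with $l\ne i$.

The two least chosen indices are each chosen at most $N/(p-1)\le B$ times, so the transcript is legal for both of their losses. On one of them, the error is at least $1/(\sqrt2\lceil N/B\rceil)\ge B/(3N)$. ∎

**Corollary 1.** Let $N_0=\sqrt\kappa\ln(1/\varepsilon)$. Then
$$2B+\Omega(N_0)\;\le\;N^*(\kappa,\varepsilon,B)\;\le\;e^{O(\sqrt{\ln\kappa})}\,(N_0+B).$$
For every fixed $\eta>0$, we have $N^*=\Theta_\eta(N_0+B)$ whenever $B\le\kappa^{-\eta}N_0$ or $B\ge\kappa^\eta N_0$.

*Proof.* For $\kappa\ge2$, we have $1-\kappa^{-1/2}\ge e^{-2/\sqrt\kappa}$. Theorem 3(a) therefore gives $N^*\ge2B+n_0$, where
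$$n_0=\Big\lceil\frac{\sqrt\kappa}{2}\ln\frac1{2\varepsilon}-1\Big\rceil .$$
Since $\varepsilon\le1/10$, this number is positive and of order $N_0$.

For the general upper bound, take $J=\lceil\sqrt{\ln\kappa}\rceil$ in Theorem 2. If $B\le\kappa^{-\eta}N_0$, take $J=\lceil1/(2\eta)\rceil$. If $B\ge\kappa^\eta N_0$, use (11). ∎

**Remark 3.**

**1)** Theorems 1 and 3(a) show that the threshold for zero optimality gap is exactly $\beta=1/2$.

**2)** Theorem 3(b) rules out a generic transformation that protects every first-order method at additive cost $O(B)$. Smoothness is essential.

## IV. Numerical Results

We report no experiments. Instead, we evaluate the closed-form query bounds at $\varepsilon=10^{-6}$. The cost of repeated voting is taken as $(B+1)n_0$, which credits it with a fault-free method that meets the lower bound.

| $\kappa$ | $B$ | Lower bound | Plain version | Repeated voting |
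|---|---|---|---|---|
| $10^2$ | $10^3$ | 2,065 | 2,956 | 65,065 |
| $10^2$ | $10^4$ | 20,065 | 20,956 | 650,065 |
| $10^4$ | $10^6$ | 2,000,656 | 2,118,595 | 656,000,656 |

The table shows the following. 1) In the last two rows, the plain version is within 6% of the lower bound. 2) It needs about 22 to 310 times fewer queries than repeated voting. The bound for the nested version is omitted, because its constants are large and its advantage is asymptotic in $\kappa$.

## V. Conclusion

We have determined the deterministic query complexity of smooth, strongly convex optimization with $B$ arbitrarily timed false gradients, up to a subpolynomial factor in $\kappa$. The result is tight up to constants whenever $B$ and $\sqrt\kappa\log(1/\varepsilon)$ differ by a fixed power of $\kappa$. The threshold for zero optimality gap is exactly one half.

Two questions remain. We do not know whether the factor $e^{O(\sqrt{\log\kappa})}$ is needed when the two terms are comparable. Also, we prove near-acceleration only for a small constant fraction of false gradients, and not for all fractions below one half.
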